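\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}{\noindent{\bf Proof.} }{\hfill\rule{2.1mm}{2.1mm}\bigskip}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\title{Sharp Complexity of the Logarithmic Quasi-distance Proximal Point Scalarization Method for Multi-Objective Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rocha, Oliveira and Greg\'orio proved that the accumulation points of their logarithmic quasi-distance proximal method are weak Pareto solutions, provided that one objective is coercive and the proximal parameters $\mu_k$ lie between two positive constants. Here coercivity is removed, the parameters need only satisfy $\sum 1/\mu_k=\infty$, and the dimension-free worst-case complexity is determined. Let $\kappa>1$ be the distortion of the quasi-distance with respect to the Euclidean norm and $m\geq2$ the number of objectives. For normalized scalarizations, accuracy $\varepsilon$ requires on the order of $m\varepsilon^{-1}\log(1/\varepsilon)$ iterations when the diameter of the initial level set is given, and $\varepsilon^{-1-m(\kappa-1)}$ when only the initial distance is given. Both orders are attained for every $\kappa>1$, whereas $O(\varepsilon^{-1})$ iterations suffice for $\kappa=1$, whatever $m$ is. For a general ordering cone, $m$ can be replaced by a barrier parameter of the cone, and this is sharp for symmetric cones of rank at least two.
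\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}
\min\ \{F(x):\ x\in R^n\},\label{prob}
\end{equation}
where $F:R^n\to R^m$ is convex with respect to an ordering cone $K$. The principal case is multi-objective programming, $K=R^m_+$, in which each component $F_i$ is convex. See Miettinen \cite{Miettinen} for background and applications.

For one convex function, the proximal point method with regularization $\frac{\mu_k}{2}\|x-x^k\|^2$ has error $O(1/\sum_{j<k}\mu_j^{-1})$ when a minimizer exists; see G\"uler \cite{Guler91}. Vector and scalarized versions with this regularization were studied by Bonnel et al.\ \cite{Bonnel}, Greg\'orio and Oliveira \cite{Gregorio} and Apolin\'ario et al.\ \cite{Apolinario}. Tanabe et al.\ \cite{Tanabe} obtained the rate $O(1/k)$ for a convex multi-objective proximal gradient method. A basic tool in this Euclidean theory is that the distance to a point dominating the iterates never increases.

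We recall the method of Rocha, Oliveira and Greg\'orio \cite{Rocha}, called $(LQDPS)$, for which this tool is lost. Let $q$ be a quasi-distance such that, for some $0<\alpha\leq\beta$,
\begin{equation}
\alpha\|x-y\|\leq q(x,y)\leq\beta\|x-y\|\qquad\forall x,y\in R^n,\label{equiv}
\end{equation}
where the norm is Euclidean, and put $\kappa=\beta/\alpha$. From $x^0\in R^n$, $z^0\in R^m_{++}$ and parameters $\lambda_k,\mu_k>0$, the method chooses
\begin{equation}
(x^{k+1},z^{k+1})\in\mathop{\rm argmin}_{x\in\Omega^k,\ z\in R^m_{++}}\Big\{f(x,z)+\lambda_kH_k(z)+\frac{\mu_k}{2}q^2(x,x^k)\Big\}.\label{method}
\end{equation}
Here $\Omega^k=\{x:F(x)\leq F(x^k)\}$, $H_k(z)=\sum_i(z_i/z_i^k-\log(z_i/z_i^k)-1)$, and $f$ is any scalarization with the properties (P1) to (P4) of section \ref{sec-method}. The main theorem of \cite{Rocha} assumes that $K=R^m_+$, that some $F_i$ is coercive and that $0<l<\mu_k<L$. It concludes that the iterates are bounded and that their cluster points are weak Pareto solutions. Results on cluster points were later obtained for a vector-valued version \cite{Rocha2}, and for an inexact version that also covers quasiconvex objectives \cite{Rocha3}. We know of no complexity estimate for these quasi-distance methods.

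We prove an inequality (Theorem \ref{main}) that holds for every cone and all positive parameters, without coercivity. It implies the theorem of \cite{Rocha}, and it gives the weak Pareto property of the cluster points as soon as $\sum1/\mu_k=\infty$. It also bounds the number of iterations. Suppose that $K=R^m_+$, $\kappa>1$, $\mu_k\leq L$, and that $f$ is normalized by (P5) below, with constant $c$. Let $y$ be a point with
\[
\varepsilon\leq F_i(x^k)-F_i(y)\quad\mbox{and}\quad F_i(x^0)-F_i(y)\leq\Delta\qquad(i=1,\dots,m).
\]
Then, with $D={\rm diam}\,\Omega^0\in[0,\infty]$,
\begin{equation}
k\leq\frac{2L\beta^2}{c\,\varepsilon}\min\left\{mD^2\log\frac{\Delta}{\varepsilon},\ \ \frac{\|x^0-y\|^2}{\kappa-1}\Big(\frac{\Delta}{\varepsilon}\Big)^{m(\kappa-1)}\right\}.\label{intro}
\end{equation}
Theorem \ref{sharp} shows that, for every $m\geq2$ and every $\kappa>1$, the factor $m$, the logarithm and the exponent $m(\kappa-1)$ are all necessary. None of them is present when $\kappa=1$. Thus an arbitrarily small distortion of the Euclidean distance makes the number of objectives enter the exponent of the complexity. For other cones the role of $m$ is played by a barrier parameter, in the sense of interior point theory. It equals $2$ for a Lorentz cone of any dimension, and $r$ for the positive semidefinite $r\times r$ matrices.

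The closest quantitative results known to us concern one objective. Richt\'arik and Qian \cite{Richtarik} prove, for a gradient-type method in a general norm, the rate $O(1/k)$ with a distance bound and $O(k^{-1/3})$ without one; they leave the sharpness of the latter open. The idea of bounding the distance to a reference point by a negative power of the error appears in the analysis of greedy approximation by DeVore and Temlyakov \cite{DeVore} and of AdaBoost by Mukherjee et al.\ \cite{Mukherjee}. We use this idea. Since the scalarization $f(\cdot,z^k)$ changes at every step, we replace the scalar error by the volume of the box between $F(y)$ and $F(x^k)$. Building worst cases from maxima of linear functions is a standard device; see, for example, Taylor et al.\ \cite{Taylor}.

Section \ref{sec-tools} contains two geometric tools, and section \ref{sec-mo} fixes the solution concepts. Convergence and complexity are proved in section \ref{sec-method} and carried over to two variations of the method in section \ref{sec-var}. Section \ref{sec-ex} constructs the worst-case examples.

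\section{Quasi-distance and Cone Theory}\label{sec-tools}
The first tool controls the distance to a reference point during one step. The second allows the effects of all the steps to be added.

\subsection{Quasi-Distance}
\begin{definition}
A quasi-distance on $R^n$ is a function $q:R^n\times R^n\to R_+$ that satisfies $q(x,z)\leq q(x,y)+q(y,z)$, and for which $q(x,y)=q(y,x)=0$ holds exactly when $x=y$.
\end{definition}
Condition (\ref{equiv}), used by Moreno et al.\ \cite{Moreno}, is assumed throughout. With the triangle inequality it shows that $q(\cdot,y)$ is Lipschitz continuous.

\begin{lemma}\label{geom}
Let $\kappa\geq1$, $r\in(0,1]$, $x,x^+,y\in R^n$ and $x'=y+r(x-y)$. If $\|x^+-x\|\leq\kappa\|p-x\|$ for every $p$ in the segment $[x',x^+]$, then
\[
\|x^+-y\|^2\leq r^{-(\kappa-1)}\|x-y\|^2.
\]
\end{lemma}
\begin{proof}
Put $u=x-y$ and $v=x^+-x$. If $u=0$, the choice $p=x'$ gives $v=0$. We may therefore suppose that $\|u\|=1$ and $\rho:=\|u+v\|>1$. Let
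\[
t=1/(\kappa\rho),\qquad\eta=(\kappa\rho-1)(1-r),\qquad p=tx^++(1-t)x'.
\]
Then $p-x=t(v-\eta u)$, and the hypothesis gives $\rho\|v\|\leq\|v-\eta u\|$. Since $2\ip{u}{v}=\rho^2-1-\|v\|^2$,
\[
0\leq\|v-\eta u\|^2-\rho^2\|v\|^2=(1+\eta-\rho^2)(\|v\|^2+\eta).
\]
As $v\neq0$ and $\eta\geq0$, we get $\rho^2\leq1+\eta$, that is, $r(\kappa\rho-1)\leq\rho(\kappa-\rho)$. In particular $\rho<\kappa$. By Jensen's inequality,
\[
\log\frac1r\geq\log\frac{\kappa-1/\rho}{\kappa-\rho}=\int_{1/\rho}^{\rho}\frac{ds}{\kappa-s}\geq\frac{\rho-1/\rho}{\kappa-(\rho+1/\rho)/2}\geq\frac{2\log\rho}{\kappa-1},
\]
where the last step uses $\rho+1/\rho\geq2$ and $\rho-1/\rho\geq2\log\rho$.
\end{proof}

\subsection{Volume Functions}
Let $K\subset R^m$ be a closed convex pointed cone with nonempty interior, and let $K^*$ be its dual cone. We write $b\leq a$ if $a-b\in K$, and $b\ll a$ if $a-b\in{\rm int}\,K$. For $0\ll b\leq a$ put
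\[
r(a,b)=\min_{w\in K^*,\ \|w\|=1}\frac{\ip{w}{b}}{\ip{w}{a}}\in(0,1].
\]
Since $K^{**}=K$, we have $r(a,b)\,a\leq b$.

\begin{definition}
A volume function of degree $\nu$ is a function $\Phi:{\rm int}\,K\to(0,\infty)$ such that $\Phi(ta)=t^\nu\Phi(a)$ for $t>0$, and
\begin{equation}
\Phi(b)\leq r(a,b)\,\Phi(a)\qquad\mbox{whenever }0\ll b\leq a.\label{vol}
\end{equation}
\end{definition}
Such a function is nondecreasing. Part (ii) of the next result uses the characteristic function of Koecher and Vinberg; see \cite{Faraut}.

\begin{proposition}\label{volumes}
{\rm (i)} For $K=R^m_+$, $\Phi(a)=a_1\cdots a_m$ is a volume function of degree $m$.

{\rm (ii)} Every $K\subset R^m$ has a volume function of degree $m$.

{\rm (iii)} If $B$ is a self-concordant barrier for $K$ with $B(ta)=B(a)-\nu\log t$, then $\exp(-B)$ is a volume function of degree $\nu$.
\end{proposition}
\begin{proof}
{\bf (i)} Here $r(a,b)=\min_ib_i/a_i$, and all the ratios $b_i/a_i$ lie in $(0,1]$.

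{\bf (ii)} The function $\chi(a)=\int_{K^*}\exp(-\ip{s}{a})\,ds$ is finite and positive on ${\rm int}\,K$, and homogeneous of degree $-m$. Fix a unit vector $w\in K^*$ and let $\Pi$ be the projection of $K^*$ on $w^\perp$. As $K^*$ is closed and contains no line, for $\xi\in\Pi$ the line $\xi+Rw$ meets $K^*$ in a half-line $s(\xi)+R_+w$, with $s(\xi)\in K^*$. Fubini's theorem gives
\[
\ip{w}{a}\chi(a)=\int_\Pi\exp(-\ip{s(\xi)}{a})\,d\xi,
\]
which is nonincreasing in $a$ for the order of $K$. Hence $\Phi=1/\chi$ satisfies (\ref{vol}).

{\bf (iii)} Put $\|v\|_p=\ip{B''(p)v}{v}^{1/2}$ for $p\in{\rm int}\,K$. We use two facts from \cite[Chapter 2]{Nesterov}: $p-v\in K$ whenever $\|v\|_p\leq1$, and $\|v\|_p\leq-\ip{B'(p)}{v}$ whenever $v\in K$. For $v\in K$ and $w\in K^*\setminus\{0\}$ they give
\[
\ip{w}{v}/\ip{w}{p}\leq\|v\|_p\leq-\ip{B'(p)}{v}.
\]
Thus $B+\log\ip{w}{\cdot}$ does not increase along the segment from $b$ to $a$, which is (\ref{vol}).
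\end{proof}

For a symmetric cone of rank $\nu$, (iii) applies to $B=-\log\det$, with that $\nu$; see \cite{Faraut,Guler96}.

\section{Multi-objective programming - preliminary concepts}\label{sec-mo}
Fix $e\in{\rm int}\,K$; for $K=R^m_+$ take $e=(1,\dots,1)$. We always assume that $F$ is $K$-convex, that is, $F(tx+(1-t)y)\leq tF(x)+(1-t)F(y)$ for $t\in[0,1]$. Then $\ip{w}{F}$ is convex for each $w\in K^*$. Since $K^*$ spans $R^m$, $F$ is continuous, and the sets $\{x:F(x)\leq a\}$ are closed and convex.

\begin{definition}
A point $x$ is a weak Pareto solution of (\ref{prob}) if no $y$ satisfies $F(y)\ll F(x)$. For $\varepsilon>0$, the point $x$ is $\varepsilon$-dominated by $y$ if $F(y)+\varepsilon e\leq F(x)$.
\end{definition}
Thus $x$ is a weak Pareto solution exactly when it is not $\varepsilon$-dominated for any $\varepsilon>0$. For $K=R^m_+$, the accuracy measured in this way is the usual merit function $\sup_y\min_i(F_i(x)-F_i(y))$, used in \cite{Tanabe}.

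\section{The $(LQDPS)$ Method}\label{sec-method}
The scalarization $f:R^n\times R^m_+\to R$ is required to have the properties used in \cite{Gregorio,Rocha}, read in the order of $K$:
\begin{itemize}
\item[(P1)] $f$ is bounded below;
\item[(P2)] $f$ is convex;
\item[(P3)] $F(y)\leq F(x)$ implies $f(y,z)\leq f(x,z)$, and $F(y)\ll F(x)$ implies $f(y,z)<f(x,z)$, for all $z$;
\item[(P4)] $h=\partial f/\partial z$ exists, is continuous in $(x,z)$ and has nonnegative components.
\end{itemize}
These properties survive multiplication of $f$ by any positive number. A bound on the number of iterations therefore needs a normalization, which is assumed only where stated:
\begin{itemize}
\item[(P5)] there is $c>0$ such that $f(x,z)-f(y,z)\geq c\,\varepsilon$ for all $z$, whenever $x\in\Omega^0$ is $\varepsilon$-dominated by $y$.
\end{itemize}

\begin{remark}\rm
The scalarizations exhibited in \cite{Rocha} are $\sum_i\exp(z_i+F_i(x))$ and $\sum_i(z_i+\phi(F_i(x)))$, with a particular convex, strictly increasing $\phi:R\to R$. If some $F_i$ is bounded below by a number $a$, as a coercive one is, they satisfy (P5) with $c=\exp(a)$ and $c=\phi'_+(a)$, respectively.
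\end{remark}

\subsection{Well-posedness}
\begin{proposition}[Well-posedness]\label{well}
The function $f$ is continuous and every subproblem (\ref{method}) has a solution. For any choice of solutions, $\Omega^{k+1}\subset\Omega^k$ and $0<z_i^{k+1}\leq z_i^k$ for all $i$. In particular $\{z^k\}$ converges.
\end{proposition}
\begin{proof}
The finite convex function $f(\cdot,0)$ is continuous, and $f(x,z)=f(x,0)+\int_0^1\ip{h(x,tz)}{z}\,dt$. So $f$ is continuous. The function $H_k$ is nonnegative and has compact sublevel sets in $R^m_{++}$. By (P1) and (\ref{equiv}), the objective in (\ref{method}) has compact sublevel sets in $\Omega^k\times R^m_{++}$, and it attains its minimum. The inclusion follows from $x^{k+1}\in\Omega^k$. As in \cite{Gregorio}, differentiation in $z$ gives $1/z_i^{k+1}-1/z_i^k=h_i(x^{k+1},z^{k+1})/\lambda_k\geq0$.
\end{proof}

\subsection{Stop criterion}
From now on $\{(x^k,z^k)\}$ is any sequence generated by (\ref{method}), and
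\[
G_j(y)=f(x^{j+1},z^{j+1})-f(y,z^{j+1}).
\]
The stop criterion and the convergence theorem both rest on the following lemma.

\begin{lemma}\label{step}
Let $F(y)\ll F(x^{j+1})$ and $r=r\big(F(x^j)-F(y),F(x^{j+1})-F(y)\big)$. Then
\begin{enumerate}
\item[{\rm (i)}] $\|x^{j+1}-y\|^2\leq r^{-(\kappa-1)}\|x^j-y\|^2$;
\item[{\rm (ii)}] $G_j(y)\leq2\mu_j\beta^2(1-r)\|x^j-y\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p\in\Omega^{j+1}$. Comparing $(x^{j+1},z^{j+1})$ with $(p,z^{j+1})$ in (\ref{method}), and using (P3) and (\ref{equiv}), we obtain
\begin{equation}
0\leq G_j(p)\leq\frac{\mu_j}{2}\big(\beta^2\|p-x^j\|^2-\alpha^2\|x^{j+1}-x^j\|^2\big).\label{compare}
\end{equation}
The point $x'=y+r(x^j-y)$ belongs to $\Omega^{j+1}$, because
\[
F(x')\leq F(y)+r\,(F(x^j)-F(y))\leq F(x^{j+1}).
\]
{\bf (i)} The segment $[x',x^{j+1}]$ lies in $\Omega^{j+1}$. By (\ref{compare}), Lemma \ref{geom} applies.

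{\bf (ii)} For $t\in[0,1)$ take $p=y+t(x'-y)\in\Omega^{j+1}$. The function $G_j$ is concave and $G_j(x')\geq0$, so $G_j(p)\geq(1-t)G_j(y)$. Hence (\ref{compare}) gives
\begin{equation}
(1-t)G_j(y)\leq\frac{\mu_j\beta^2}{2}(1-tr)^2\|x^j-y\|^2.\label{radial}
\end{equation}
If $r<1$, choose $t=r$ and use $(1+r)^2\leq4$. If $r=1$, divide by $1-t$ and let $t\to1$.
\end{proof}

\begin{proposition}[Stop criterion]
If $F(x^{k+1})=F(x^k)$, then $x^k$ is a weak Pareto solution.
\end{proposition}
\begin{proof}
If $F(y)\ll F(x^k)$, Lemma \ref{step}(ii) applies with $r=1$ and gives $G_k(y)\leq0$. This contradicts (P3).
\end{proof}

\subsection{Convergence}
\begin{theorem}[Convergence]\label{main}
Let $F$ be $K$-convex, let $q$ satisfy (\ref{equiv}), let $f$ satisfy (P1) to (P4), and let $\lambda_k,\mu_k>0$. Let $\Phi$ be a volume function for $K$ and $D={\rm diam}\,\Omega^0\in[0,\infty]$.
\begin{enumerate}
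\item[{\rm (i)}] Suppose that $F(y)\ll F(x^k)$, and put
\[
V=\log\frac{\Phi(F(x^0)-F(y))}{\Phi(F(x^k)-F(y))}.
\]
Then
\begin{equation}
\|x^k-y\|^2\leq\|x^0-y\|^2\exp((\kappa-1)V)\label{distance}
\end{equation}
and
\begin{equation}
\sum_{j=0}^{k-1}\frac{G_j(y)}{\mu_j}\leq2\beta^2\int_0^V\min\big\{D^2,\ \|x^0-y\|^2\exp((\kappa-1)t)\big\}\,dt.\label{sum}
\end{equation}
\item[{\rm (ii)}] Suppose that $\sum_k1/\mu_k=\infty$. Then, for every $y\in R^n$ and $\varepsilon>0$, only finitely many iterates are $\varepsilon$-dominated by $y$. Every cluster point of $\{x^k\}$ is a weak Pareto solution of (\ref{prob}).
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf (i)} Put $a_j=F(x^j)-F(y)$, so that $0\ll a_k\leq\dots\leq a_0$. Let $r_j=r(a_j,a_{j+1})$ and $t_j=\sum_{i<j}\log(1/r_i)$. By (\ref{vol}), $\log(1/r_j)\leq\log\Phi(a_j)-\log\Phi(a_{j+1})$, so $t_k\leq V$. Lemma \ref{step}(i) yields
\[
\|x^j-y\|^2\leq\|x^0-y\|^2\exp((\kappa-1)t_j)\qquad(j\leq k),
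\]
which proves (\ref{distance}). Let $\omega(t)$ denote the integrand in (\ref{sum}). Since $x^j,y\in\Omega^0$, we have $\|x^j-y\|^2\leq\omega(t_j)$. Moreover, $\omega$ is nondecreasing and $1-r_j\leq t_{j+1}-t_j$. Lemma \ref{step}(ii) therefore gives
\[
\frac{G_j(y)}{\mu_j}\leq2\beta^2\int_{t_j}^{t_{j+1}}\omega(t)\,dt.
\]
Summing over $j<k$ proves (\ref{sum}).

{\bf (ii)} If $y$ $\varepsilon$-dominates infinitely many iterates, it $\varepsilon$-dominates all of them, since $F(x^k)$ is nonincreasing. Then $V\leq\log(\Phi(a_0)/\Phi(\varepsilon e))$ for all $k$. By (\ref{sum}), $\sum_jG_j(y)/\mu_j<\infty$. By (\ref{distance}) and Proposition \ref{well}, the pairs $(x^k,z^k)$ stay in a compact subset of
\[
\{x:F(y)+\varepsilon e\leq F(x)\}\times R^m_+.
\]
On this set $f(x,z)-f(y,z)$ is continuous and, by (P3), positive. Hence $\inf_jG_j(y)>0$, which contradicts $\sum1/\mu_j=\infty$.

A cluster point $\bar x$ belongs to each of the closed nested sets $\Omega^k$. A point that $\varepsilon$-dominated $\bar x$ would thus $\varepsilon$-dominate every iterate, which has just been excluded.
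\end{proof}

\begin{remark}\rm
Under the hypotheses of \cite{Rocha}, the set $\Omega^0$, which contains $\{x^k\}$, is bounded, and $\sum1/\mu_k=\infty$. So Proposition \ref{well} and Theorem \ref{main}(ii) contain the main theorem of that paper. The condition on $\mu_k$ cannot be weakened. Indeed, if $\sum1/\mu_k<\infty$, take $n=m=1$, $F(x)=|x|$, $f(x,z)=|x|+z$, $q(x,y)=|x-y|$ and $x^0=1+\sum1/\mu_k$. Then $x^{k+1}=x^k-1/\mu_k\to1$.
\end{remark}

\begin{corollary}[Complexity]\label{complexity}
Suppose in addition that (P5) holds, that $\kappa>1$ and that $\Phi$ has degree $\nu$. If $x^k$ is $\varepsilon$-dominated by $y$ and $F(x^0)-F(y)\leq\Delta e$, then
\[
\sum_{j=0}^{k-1}\frac1{\mu_j}\leq\frac{2\beta^2}{c\,\varepsilon}\min\left\{\nu D^2\log\frac\Delta\varepsilon,\ \ \frac{\|x^0-y\|^2}{\kappa-1}\Big(\frac\Delta\varepsilon\Big)^{\nu(\kappa-1)}\right\}.
\]
In particular, (\ref{intro}) holds.
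\end{corollary}
\begin{proof}
We have $V\leq\log(\Phi(\Delta e)/\Phi(\varepsilon e))=\nu\log(\Delta/\varepsilon)$, and $G_j(y)\geq c\,\varepsilon$ for $j<k$. Insert these bounds in (\ref{sum}) and integrate each term of the minimum separately.
\end{proof}

When $\Omega^0$ is bounded, one value of $\Delta$ serves for all $y\in\Omega^0$. The first bound then tells after how many iterations no point at all $\varepsilon$-dominates $x^k$.

\begin{remark}\label{euclid}\rm
If $\kappa=1$, the subproblem is strongly convex in $x$, and the classical argument gives $G_j(y)\leq\frac12\mu_j\beta^2(\|x^j-y\|^2-\|x^{j+1}-y\|^2)$. The bound of the corollary can then be replaced by $\beta^2\|x^0-y\|^2/(2c\,\varepsilon)$, which does not involve the cone.
\end{remark}

\begin{remark}\rm
Only Lemma \ref{geom} uses the inner product. If (\ref{equiv}) holds for another norm, the choice $p=x'$ in that lemma gives $\|x^+-y\|\leq(1+\kappa(1-r))\|x-y\|\leq r^{-\kappa}\|x-y\|$. So Theorem \ref{main} and Corollary \ref{complexity} hold in any norm, with $2\kappa$ in place of $\kappa-1$.
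\end{remark}

\section{Regularization with $q$, and the vector form}\label{sec-var}
The variation with $q$ in place of $q^2$ was treated in \cite{Rocha} under coercivity and the condition $\mu_k\to0$.

\begin{proposition}
Replace $q^2$ by $q$ in (\ref{method}). If $\liminf_k\mu_k=0$, the conclusions of Theorem \ref{main}(ii) hold.
\end{proposition}
\begin{proof}
Proposition \ref{well} is unchanged, and (\ref{compare}) holds with all the squares removed. Hence Lemma \ref{step}(i) and (\ref{distance}) remain valid. If $y$ $\varepsilon$-dominates all the iterates, they are bounded and $\inf_jG_j(y)>0$, as before. But the choice $p=y$ gives $G_j(y)\leq\mu_j\beta\|x^j-y\|/2$, a contradiction.
\end{proof}

The estimates also apply to methods in vector form, of the type studied in \cite{Bonnel,Rocha2}.

\begin{proposition}\label{vector}
Suppose that each $x^{j+1}$ is a weak Pareto solution of
\[
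\min\ \{F(x)+\tfrac{\mu_j}{2}q^2(x,x^j)\,e:\ x\in\Omega^j\}.
\]
Then Corollary \ref{complexity} holds with $c=1$.
\end{proposition}
\begin{proof}
Redefine $G_j(p)=\max\{t:F(p)+te\leq F(x^{j+1})\}$. This function is concave and is nonnegative on $\Omega^{j+1}$. For $p\in\Omega^{j+1}$, weak Pareto optimality gives $G_j(p)\leq\frac{\mu_j}{2}(q^2(p,x^j)-q^2(x^{j+1},x^j))$, so (\ref{compare}) holds. Lemma \ref{step} and Theorem \ref{main}(i) used no other property of $G_j$. Finally, $G_j(y)\geq\varepsilon$ for $j<k$.
\end{proof}

\section{Worst-case examples}\label{sec-ex}
In this section $K=R^m_+$, with canonical basis $e_1,\dots,e_m$, and $\kappa>1$. We first show how to make the method follow a given polygon slowly. We then choose one polygon for each of the two bounds in (\ref{intro}).

\begin{lemma}\label{realize}
Let $p_0,\dots,p_M\in R^n$ be linearly independent, put $v_b=p_b-p_{b-1}$, and let $T_0\geq\dots\geq T_M\gg0$ in $R^m$. For $b=1,\dots,M$, let $g_b\in R^n$, $w_b\in R^m_+$ and the integer $N_b\geq1$ satisfy:
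\begin{itemize}
\item[{\rm (R1)}] $\ip{g_b}{p_l}\leq\ip{w_b}{T_l}$ for all $l$, with equality for $l=b-1$ and $l=b$;
\item[{\rm (R2)}] $\|g_b\|\leq\kappa\|v_b\|$, and $-\ip{g_b}{v_l}\leq\|v_b\|\|v_l\|$ for all $l$, with equality for $l=b$;
\item[{\rm (R3)}] $N_b\leq\ip{w_b}{e}$.
\end{itemize}
Put $N=\sum_bN_b$ and $\varrho=\max_l\|p_l\|$. Then there are a map $F$ with convex coercive components, a quasi-distance satisfying (\ref{equiv}) with $\alpha=1$ and $\beta=\kappa$, a function $f$ satisfying (P1) to (P5) with $c=1$, parameters $\lambda_k>0$, and a sequence generated by (\ref{method}) with $\mu_k=1$, such that
\[
x^0=p_0,\quad F(0)=0,\quad F(x^0)=T_0,\quad F(x^N)=T_M,\quad{\rm diam}\,\Omega^0\leq4\varrho.
\]
\end{lemma}
\begin{proof}
{\bf The quasi-distance.} Let
\[
Q(v)=\max\Big\{\|v\|,\ \max_b\frac{-\ip{g_b}{v}}{\|v_b\|}\Big\},\qquad q(x,y)=Q(x-y).
\]
The function $Q$ is sublinear. By (R2), $\|v\|\leq Q(v)\leq\kappa\|v\|$ and $Q(v_l)=\|v_l\|$.

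{\bf The objectives.} Choose a linear map $A$ with $Ap_l=T_l$ for all $l$, and put
\[
\psi(x)=\max_b\frac{\ip{g_b}{x}-\ip{w_b}{Ax}}{\ip{w_b}{e}}.
\]
By (R1), $\psi$ vanishes on every edge $[p_{b-1},p_b]$. Define
\[
F_i(x)=\max\big\{0,\ (Ax)_i+\psi(x),\ \|T_0\|_\infty(\|x\|/\varrho-1)\big\}.
\]
These functions are convex and coercive. We have $F(0)=0$ and $F=A$ on the edges, and $F(x)\leq T_0$ implies $\|x\|\leq2\varrho$. Since $F(x)\geq Ax+\psi(x)e$,
\begin{equation}
\ip{w_b}{F(x)}\geq\ip{g_b}{x}\quad\forall x,\qquad\mbox{with equality on }[p_{b-1},p_b].\label{support}
\end{equation}

{\bf The iterates.} Divide the $b$th edge into $N_b$ equal parts, and list the resulting points in order as $x^0=p_0,\dots,x^N=p_M$. Then $F(x^{k+1})\leq F(x^k)$. If $[x^k,x^{k+1}]$ lies on the $b$th edge, put $f_k=\ip{w_b}{F}/N_b$. For any $x$, with $t=Q(x-x^k)$, (\ref{support}) gives
\[
f_k(x)+\frac{t^2}{2}\geq\frac{\ip{g_b}{x^k}-t\|v_b\|}{N_b}+\frac{t^2}{2}\geq\frac{\ip{g_b}{x^k}}{N_b}-\frac{\|v_b\|^2}{2N_b^2}.
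\]
Both inequalities are equalities at $x^{k+1}=x^k+v_b/N_b$. Thus $x^{k+1}$ minimizes $f_k+\frac12q^2(\cdot,x^k)$ on $R^n$.

{\bf The scalarization.} Let $S$ be the convolution of the function $s\mapsto\max_{0\leq j<N}s_j$ with a smooth even probability density supported in $[-1,1]^N$. It is smooth, convex and nondecreasing, and adding $t$ to all its arguments adds $t$ to its value. Also $S(s)\geq s_k$, with equality if $s_k\geq s_j+2$ for all $j\neq k$.

Put $\zeta_k=N+1-k$ and $z^k=(\zeta_k,1,\dots,1)$ for $0\leq k\leq N$. Let $C=2+\max_{j,k}f_j(x^k)$, and define
\[
\ell_j(z)=C(2\zeta_{j+1}z_1-\zeta_{j+1}^2),\qquad f(x,z)=S\big((f_j(x)+\ell_j(z))_{0\leq j<N}\big).
\]
Properties (P1), (P2) and (P4) follow from those of $S$. If $F(y)+te\leq F(x)$ with $t\geq0$, then (R3) gives $f_j(y)+t\leq f_j(x)$ for all $j$, so $f(y,z)+t\leq f(x,z)$. This proves (P3) and (P5).

We have $f_k\geq0$ and $\ell_k(z^{k+1})-\ell_j(z^{k+1})=C(k-j)^2$. Therefore
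\[
f(x,z)\geq f_k(x)+\ell_k(z),\qquad\mbox{with equality at }(x^{k+1},z^{k+1}).
\]
With $\lambda_k=2C\zeta_k\zeta_{k+1}^2$, the gradient of the convex function $\ell_k+\lambda_kH_k$ vanishes at $z^{k+1}$. So the feasible pair $(x^{k+1},z^{k+1})$ minimizes a minorant of the objective in (\ref{method}), and the two functions agree there. Hence it solves (\ref{method}), for every $k<N$. For $k\geq N$, continue with $\lambda_k=1$, using Proposition \ref{well}.
\end{proof}

Conditions (R1) to (R3) are preserved by the scaling
\begin{equation}
(p_l,g_b,T_l)\longmapsto(tp_l,tg_b,t^2T_l),\qquad t>0.\label{scale}
\end{equation}
In both examples the edges are grouped into phases of $J$ edges each, and only $F_i$ decreases during phase $i$. The edge $b=(i-1)J+j$, with $1\leq j\leq J$, is the $j$th edge of phase $i$. We write
\[
[l]_i=\min\{J,\max\{0,l-(i-1)J\}\}
\]
for the number of edges of phase $i$ completed at the vertex $p_l$.

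\begin{example}[Bounded level set]\label{ex1}\rm
Let $m\geq2$. Fix an integer $s\geq5$ such that $\tau=2/(s-1)\leq\kappa^2-1$. Let $M=(m-1)J$, let $E_1,\dots,E_{M+s}$ be orthonormal, and put
\[
p_l=E_{l+1}+\dots+E_{l+s},\qquad g_b=E_b+\tau(E_{b+1}+\dots+E_{b+s-1})-E_{b+s}.
\]
The $p_l$ are linearly independent and $v_b=E_{b+s}-E_b$. We have $\|v_b\|^2=2=-\ip{g_b}{v_b}$ and $\|g_b\|^2=2+2\tau\leq2\kappa^2$. The coordinates of $g_b$ lie in $[-1,1]$, so $-\ip{g_b}{v_l}\leq2$. This proves (R2). For $b=(i-1)J+j$ define $w_b=s^Je_m+\tau s^je_i$ and $N_b=s^J$, so that (R3) holds. Finally, let
\[
(T_l)_i=s^{-[l]_i}\quad(i<m),\qquad(T_l)_m=(1-\tau)s^{-J}.
\]
For $1\leq t<s$ we have $\ip{g_b}{p_{b+t}}=1-t\tau$, and this product is $0$ for $t\geq s$. Also $\ip{w_b}{T_l}=1-\tau+\tau s^{j-[l]_i}$. Condition (R1) is now read from the following table.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $l<b-1$ & $l=b-1$ & $l=b$ & $l>b$\\ \hline
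$\ip{g_b}{p_l}$ & $\leq3$ & $3$ & $1$ & $\leq1-\tau$\\
$\ip{w_b}{T_l}$ & $\geq3$ & $3$ & $1$ & $\geq1-\tau$\\ \hline
\end{tabular}
\end{center}
In this example
\[
\varrho=\sqrt s,\qquad T_0\leq e,\qquad T_M\geq\tfrac12s^{-J}e,\qquad N=(m-1)Js^J.
\]
\end{example}

The second example repeats the following block once for each objective. Put
\[
\theta=\frac1\kappa,\qquad\Gamma=\frac{\kappa+1}{\kappa-1},\qquad\delta_j=\prod_{l=1}^j\Big(1+\frac\theta l\Big)^{-1},\qquad d_j=\delta_{j-1}-\delta_j=\frac{\theta\delta_j}{j},
\]
with $\delta_0=1$. The $d_j$ are positive and strictly decreasing, and
\[
\delta_J\geq\delta_1\exp\Big(-\theta\sum_{l=2}^J\frac1l\Big)\geq\tfrac12J^{-\theta}.
\]
Let $u_1,\dots,u_J$ be linearly independent vectors with $\ip{u_j}{u_l}=\min\{d_j,d_l\}$. The indicator functions of the intervals $[0,d_j]$, in their span in $L^2$, are such vectors.

\begin{lemma}\label{block}
Let $a_0$ be orthogonal to all the $u_j$, with $\|a_0\|^2=\Gamma$. For $1\leq j\leq J$ put
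\[
a_j=a_0+u_1+\dots+u_j,\qquad\gamma_j=\frac{\kappa-1}{j+\kappa}(a_j-ju_j)-u_j.
\]
Then:
\begin{enumerate}
\item[{\rm (i)}] $-\ip{\gamma_j}{u_l}\leq\min\{d_j,d_l\}$, with equality for $l\geq j$;
\item[{\rm (ii)}] $\ip{\gamma_j}{a_l}\leq\delta_l$ for $0\leq l\leq J$, with equality for $l\geq j-1$;
\item[{\rm (iii)}] $\|\gamma_j\|\leq\kappa\|u_j\|$;
\item[{\rm (iv)}] $\rho:=\|a_J\|^2/\Gamma\geq\max\{1,\theta J\delta_J\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $P_j=a_j-ju_j$. The number
\[
\ip{P_j}{u_l}=\sum_{i=1}^j\big(\min\{d_i,d_l\}-\min\{d_j,d_l\}\big)
\]
is nonnegative, and it vanishes for $l\geq j$. This proves (i). We claim that
\begin{equation}
\|P_j\|^2=\Gamma\delta_j(1+\theta j).\label{normP}
\end{equation}
This is true for $P_1=a_0$. For $j\geq2$, the vector $P_j-P_{j-1}=(j-1)(u_{j-1}-u_j)$ is orthogonal to $P_{j-1}$. Since $(j-1)d_{j-1}=\theta\delta_{j-1}=(j+\theta)d_j$,
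\[
\|P_j\|^2-\|P_{j-1}\|^2=(j-1)^2(d_{j-1}-d_j)=(1+\theta)(j-1)d_j.
\]
The right side of (\ref{normP}) increases by
\[
\Gamma\big(\theta\delta_j-d_j(1+\theta(j-1))\big)=\Gamma(1-\theta)(j-1)d_j,
\]
which is the same number. So (\ref{normP}) holds.

It follows that $\frac{\kappa-1}{j+\kappa}\|P_j\|^2=(1+\theta)\delta_j=(\kappa+1)jd_j$. As $a_j=P_j+ju_j$ and $P_j\perp u_j$,
\[
\ip{\gamma_j}{a_j}=(1+\theta)\delta_j-jd_j=\delta_j,\qquad\|\gamma_j\|^2=d_j+(\kappa^2-1)\frac{j\,d_j}{j+\kappa}\leq\kappa^2d_j.
\]
The second relation is (iii). The first gives (ii), on summing (i) over the indices between $l$ and $j$. Finally, $\|a_J\|\geq\|a_0\|$ and $\|a_J\|\geq\|P_J\|$ give (iv).
\end{proof}

\begin{example}[Bounded initial distance]\label{ex2}\rm
Let $M=mJ$. In $R^{M+1}$ take $m$ mutually orthogonal copies $(u^i_j)_{j\leq J}$ of the system $(u_j)_{j\leq J}$, and a vector $p_0$ orthogonal to all of them with $\|p_0\|^2=\Gamma$. Put $s_i=\rho^{(i-1)/2}\geq1$. For $b=(i-1)J+j$ define
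\[
p_b=p_{b-1}+s_iu^i_j,\qquad w_b=s_i^2e_i,\qquad N_b=\lfloor s_i^2\rfloor,
\]
and let $(T_l)_i=\delta_{[l]_i}$. The $p_l$ are linearly independent and (R3) holds.

Phase $i$ starts at $\bar p_i=p_{(i-1)J}$. This vector is orthogonal to the $u^i_j$ and, by induction, $\|\bar p_i\|^2=s_i^2\Gamma$. Apply Lemma \ref{block} to $a_0=\bar p_i/s_i$ and the vectors $u^i_j$, and put $g_b=s_i\gamma_j$. The lemma gives (R1) and (R2) for the vertices and edges of phase $i$, including its two end vertices.

For an edge $v_l$ of another phase,
\[
\ip{g_b}{v_l}=\frac{\kappa-1}{j+\kappa}\ip{\bar p_i}{v_l}.
\]
This is zero if the phase is later. It is nonnegative if the phase is earlier, since all inner products among $p_0,v_1,\dots,v_M$ are nonnegative. Hence (R2) holds for all $l$. It also follows that $\ip{g_b}{p_l}\leq\ip{g_b}{\bar p_i}\leq s_i^2$ before phase $i$, and that $\ip{g_b}{p_l}=s_i^2\delta_J$ after it. This completes (R1). In this example
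\[
\|p_0\|^2=\Gamma,\qquad T_0=e,\qquad T_M\geq\tfrac12J^{-\theta}e,\qquad N\geq\frac J2\rho^{m-1}\geq\frac J2\Big(\frac\theta2J^{1-\theta}\Big)^{m-1}.
\]
\end{example}

\begin{theorem}[Sharpness]\label{sharp}
For every $\kappa>1$ there is $c_\kappa\in(0,1)$ with the following property. Let $m\geq2$, $K=R^m_+$ and $0<\varepsilon\leq c_\kappa$. For each of the two statements below there is an instance of (\ref{method}), in some dimension $n$, with convex coercive objectives, $\alpha=1$, $\beta=\kappa$, $\mu_k=1$, and $f$ satisfying (P1) to (P5) with $c=1$. There are also a generated sequence, a point $y$ and an index $N$ such that $F(x^0)-F(y)\leq e$, the iterate $x^N$ is $\varepsilon$-dominated by $y$, and the statement holds:
\begin{enumerate}
\item[{\rm (i)}] ${\rm diam}\,\Omega^0\leq1$ and $N\geq c_\kappa\,m\,\varepsilon^{-1}\log(1/\varepsilon)$;
\item[{\rm (ii)}] $\|x^0-y\|=1$ and $N\geq(c_\kappa/\varepsilon)^{1+m(\kappa-1)}$.
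\end{enumerate}
The same is true for every symmetric cone of rank $\nu\geq2$, with $e$ its unit element and $\nu$ in place of $m$ in the bounds.
\end{theorem}
\begin{proof}
We apply Lemma \ref{realize} and take $y=0$.

{\bf (i)} Scale Example \ref{ex1} by (\ref{scale}) with $t^2=1/(16s)$. Then ${\rm diam}\,\Omega^0\leq1$, $F(x^0)\leq e$ and $F(x^N)\geq s^{-J-1}e/32$. Suppose that $\varepsilon\leq(32s^2)^{-2}$, and let $J\geq1$ be the largest integer with $s^{-J-1}/32\geq\varepsilon$. Then $s^J>1/(32s^2\varepsilon)\geq\varepsilon^{-1/2}$, so
\[
N=(m-1)Js^J\geq\frac{m\log(1/\varepsilon)}{128\,s^2(\log s)\,\varepsilon}.
\]
The integer $s$ depends only on $\kappa$.

{\bf (ii)} Scale Example \ref{ex2} with $t^2=1/\Gamma$. Then $\|x^0\|=1$, $F(x^0)\leq e$ and $F(x^N)\geq J^{-\theta}e/(2\Gamma)$. Suppose that $X=1/(2\Gamma\varepsilon)\geq1$, and take $J=\lfloor X^\kappa\rfloor\geq X^\kappa/2$. Then $F(x^N)\geq\varepsilon e$ and
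\[
N\geq\frac{X^\kappa}{4}\Big(\frac{X^{\kappa-1}}{4\kappa}\Big)^{m-1}\geq(4\kappa)^{-m}X^{1+m(\kappa-1)}\geq\Big((4\kappa)^{-1/(\kappa-1)}X\Big)^{1+m(\kappa-1)}.
\]
A sufficiently small $c_\kappa$ serves for both (i) and (ii).

Finally, a symmetric cone of rank $\nu$ has a Jordan frame $o_1,\dots,o_\nu$. This means in particular that $\sum_io_i=e$, and that $\sum_it_io_i$ lies in $K$, respectively in ${\rm int}\,K$, exactly when all the $t_i$ are nonnegative, respectively positive \cite[Chapter III]{Faraut}. Take the instances above with $\nu$ objectives and replace $F$ by the $K$-convex map $\sum_iF_io_i$. The sets $\Omega^k$, the properties (P1) to (P5) and $\varepsilon$-domination are unchanged. Since $f$ depends on $z$ only through $z_1$, the additional coordinates of $z^k$ can be kept equal to $1$.
\end{proof}

\begin{remark}\rm
In the proof of Lemma \ref{realize}, $x^{k+1}$ minimizes $\ip{w_b}{F+\frac{\mu}{2}q^2(\cdot,x^k)e}$ with $\mu=N_b/\ip{w_b}{e}$. In both examples this number lies in $[1/2,1]$. The same points are therefore iterates of the vector form, with parameters in $[1/2,1]$. So Proposition \ref{vector} is sharp in the same sense.
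\end{remark}

\section{Conclusions}
The weak Pareto property established in \cite{Rocha} holds for every ordering cone considered here, without coercivity, under the condition $\sum1/\mu_k=\infty$, which cannot be weakened. For $m\geq2$ objectives and distortion $\kappa>1$, the worst-case number of iterations is of order $m\varepsilon^{-1}\log(1/\varepsilon)$ on a level set of given diameter, up to factors depending only on $\kappa$. For a given initial distance it is of order $\varepsilon^{-1-m(\kappa-1)}$, up to factors depending on $\kappa$ and $m$. By Remark \ref{euclid}, both losses disappear for the Euclidean distance.

These worst cases are taken over all dimensions, all normalized scalarizations, all parameters $\lambda_k$ and all choices of minimizers in (\ref{method}). A fixed dimension or a particular scalarization may allow better estimates. For cones that are not symmetric, only the upper bounds have been proved.

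\begin{thebibliography}{99}\small
\bibitem{Apolinario} H. C. F. Apolin\'ario, E. A. Papa Quiroz and P. R. Oliveira, A scalarization proximal point method for quasiconvex multiobjective minimization, arXiv:1403.0150 (2014).
\bibitem{Bonnel} H. Bonnel, A. N. Iusem and B. F. Svaiter, Proximal methods in vector optimization, SIAM J. Optim. 15 (2005), 953--970.
\bibitem{DeVore} R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, Adv. Comput. Math. 5 (1996), 173--187.
\bibitem{Faraut} J. Faraut and A. Kor\'anyi, Analysis on Symmetric Cones, Oxford University Press, 1994.
\bibitem{Gregorio} R. Greg\'orio and P. R. Oliveira, A logarithmic-quadratic proximal point scalarization method for multiobjective programming, J. Global Optim. 49 (2011), 281--291.
\bibitem{Guler91} O. G\"uler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403--419.
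\bibitem{Guler96} O. G\"uler, Barrier functions in interior point methods, Math. Oper. Res. 21 (1996), 860--885.
\bibitem{Miettinen} K. Miettinen, Nonlinear Multiobjective Optimization, Kluwer, 1999.
\bibitem{Moreno} F. G. Moreno, P. R. Oliveira and A. Soubeyran, A proximal algorithm with quasi distance. Application to habit's formation, Optimization 61 (2012), 1383--1403.
\bibitem{Mukherjee} I. Mukherjee, C. Rudin and R. E. Schapire, The rate of convergence of AdaBoost, J. Mach. Learn. Res. 14 (2013), 2315--2347.
\bibitem{Nesterov} Yu. Nesterov and A. Nemirovskii, Interior-Point Polynomial Algorithms in Convex Programming, SIAM, 1994.
\bibitem{Richtarik} P. Richt\'arik and X. Qian, Broximal gradient descent in general norms: convergence without Fej\'er monotonicity, arXiv:2611.24645 (2026).
\bibitem{Rocha} R. A. Rocha, P. R. Oliveira and R. Greg\'orio, Logarithmic quasi-distance proximal point scalarization method for multi-objective programming, arXiv:1305.1592 (2013). Journal version, with M. Souza: Appl. Math. Comput. 273 (2016), 856--867.
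\bibitem{Rocha2} R. A. Rocha, P. R. Oliveira, R. M. Greg\'orio and M. Souza, A proximal point algorithm with quasi-distance in multi-objective optimization, J. Optim. Theory Appl. 171 (2016), 964--979.
\bibitem{Rocha3} R. A. Rocha, R. M. Greg\'orio and coauthors, An inexact scalarized proximal algorithm with quasi-distance for convex and quasiconvex multi-objective minimization, Optimization Online, preprint 7714 (2020).
\bibitem{Tanabe} H. Tanabe, E. H. Fukuda and N. Yamashita, Convergence rates analysis of a multiobjective proximal gradient method, arXiv:2010.08217 (2020).
\bibitem{Taylor} A. B. Taylor, J. M. Hendrickx and F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017), 1283--1313.
\end{thebibliography}
\end{document}
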